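# A Quantitative Strong Perfect Graph Theorem for Biclique-Free Graphs, with Stable Set Extraction by Lovász's Theta Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the exactness of Lovász's theta function deteriorates outside the class of perfect graphs. We consider $n$-vertex graphs with no $K_{s,s}$ subgraph, where $s$ is fixed. For these graphs, every fractional transversal of the odd holes and odd antiholes can be rounded to a vertex set whose deletion leaves a perfect graph, at a loss of a factor $\kappa=2^{O(\sqrt{\log n})}$. Consequently, if every odd hole and odd antihole has at least $L$ vertices, then the stability number is at least $1-\kappa/L$ times the theta number, for all nonnegative weights. For the same graphs, we give a randomized polynomial-time $O(\kappa)$-approximation algorithm for the perfect vertex deletion problem. It yields a stable set whose distance from the theta number is at most $O(\kappa)$ times the fractional transversal number. Without a forbidden biclique, the loss in rounding can be polynomial.

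**Keywords:** maximum stable sets, Lovász's theta function, perfect graphs, odd holes, imperfection ratio

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. A stable set consists of pairwise nonadjacent vertices and a clique of pairwise adjacent ones. We write $\alpha(G)$ for the largest size of a stable set and $\bar\chi(G)$ for the least number of cliques covering $V$. The convex hull of the incidence vectors of stable sets is $STAB(G)$, and $QSTAB(G)$ consists of the nonnegative vectors that sum to at most one on every clique. Lovász's theta number $\vartheta(G)$ [18] is the maximum coordinate sum over the theta body $TH(G)$, and [14]

$$STAB(G)\subseteq TH(G)\subseteq QSTAB(G),\qquad \alpha(G)\le\vartheta(G)\le\bar\chi(G).\tag{1}$$

A graph is *perfect* if $\alpha=\bar\chi$ in all of its induced subgraphs. In that case (1) holds with equality throughout, and a maximum weight stable set can be computed in polynomial time from the theta function [14]. A *hole* is an induced cycle with at least four vertices, and an *antihole* is a hole of the complement. The Strong Perfect Graph Theorem [6] states that a graph is perfect if and only if it has no odd hole and no odd antihole.

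Yıldırım and Fan-Orzechowski [22] extract a maximum stable set of a perfect graph from rough solutions of the theta problem. Their method also succeeded on imperfect test graphs. They confined their analysis to perfect graphs, pointing to Feige's examples with $\vartheta(G)>n^{1-\epsilon}\alpha(G)$ [10]. This leaves open how the guarantee degrades between the two extremes. Is the theta number nearly exact when the odd holes are long, or few in a fractional sense, and can a stable set of nearly that size be extracted?

We answer both questions for graphs that are *$K_{s,s}$-free*, meaning that they contain no $K_{s,s}$ as a subgraph, induced or not. Here $s\ge2$ is fixed. Every class of bounded degree or bounded degeneracy is of this kind, as is every proper minor-closed class.

A *fractional transversal* is a vector $\lambda\in\mathbb R^V_+$ that sums to at least one on every odd hole and odd antihole. Let $\tau^*(G)$ be the least total weight of such a vector. Our main result turns any fractional transversal of a $K_{s,s}$-free graph into a random set $X$ such that

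$$G-X\text{ is perfect},\qquad \Pr[v\in X]\le\kappa\lambda_v\ \ (v\in V),\qquad \kappa=2^{O(\sqrt{\log n})}.\tag{2}$$

If every odd hole and odd antihole of such a graph has at least $L\ge\kappa$ vertices, it follows that

$$(1-\kappa/L)\,QSTAB(G)\subseteq STAB(G).\tag{3}$$

Thus, excluding odd holes and antiholes only up to a suitable length $n^{o(1)}$ makes the theta function asymptotically exact. For every $K_{s,s}$-free graph, we also find a stable set of size at least $\vartheta(G)-O(\kappa)\tau^*(G)$ in expected polynomial time. Statement (2) is false for general graphs. Whether (3) holds for them remains open.

Other work on extraction from the theta function includes the algorithms of Alizadeh [3] and of Ahmadi, Kothari, and Tang [2] for perfect graphs. Gong, Cifuentes, and Toriello [13] round a single solution on several subclasses of perfect graphs. Alon and Kahale [4] treat arbitrary graphs, with a polynomial loss. Graphs that become perfect after $k$ deletions can be handled by guessing the deleted set [16], but finding that set is W[2]-hard [15].

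The least $t$ with $QSTAB(G)\subseteq t\,STAB(G)$ is the imperfection ratio of Gerke and McDiarmid [12], who relate it to the shortest odd hole in line graphs and $h$-perfect graphs. Coloring bounds in terms of the shortest odd hole are known for (cap, even hole)-free graphs [8]. Fractional and integral transversals have been compared for odd cycles [11, 20] and for holes of unrestricted parity [1, 17]. We are not aware of an earlier result like (2) or (3), even for graphs of bounded degree.

Our proof uses the Strong Perfect Graph Theorem as a black box and builds on two known techniques. The first is the cleaning of a shortest odd hole, used to recognize perfect graphs [5, 7]. We develop a version for holes that are only approximately shortest. It shows that such a hole contains a path that travels far in a subgraph obtained by deleting boundedly many vertices and neighborhoods. The second is region growing [11], which cuts such paths in one subgraph. The main difficulty is that polynomially many subgraphs have to be cut at almost the price of one.

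Section 2 treats approximately shortest odd holes, and Section 3 constructs the simultaneous cut. Section 4 contains the algorithm and the main theorems. Section 5 gives lower bounds, and Section 6 discusses open questions.

### 1.1. Notation

The graph $G$ is $K_{s,s}$-free throughout Sections 2–4. The words "constant" and "bounded", the $O$-notation, and the degrees of polynomials may depend on $s$ only. Two sets are *anticomplete* if they are disjoint and no edge joins them. Otherwise they *touch*. We write $N[T]$ for $T$ together with its neighbors. An edge is *complete* to a vertex $z$ if both of its ends are adjacent to $z$.

Given $\lambda\in\mathbb R^V_+$, the *length* $\lambda(P)$ of a path or cycle is the sum of $\lambda$ over its vertices. The words *even* and *odd* always refer to its number of edges. For $U\subseteq V$, let $d_U(u,v)$ be the least length of a $u$–$v$ path in $G[U]$, and let $B_U(u,r)=\{v\in U:d_U(u,v)\le r\}$.

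We use the sunflower lemma [9]: a sufficiently large family of sets of bounded size has a subfamily of any prescribed size whose pairwise intersections all coincide. We also need the following observation.

**Lemma 1.1.** *A sufficiently large family of disjoint vertex sets of bounded size in a $K_{s,s}$-free graph contains any prescribed number of pairwise anticomplete sets.*

**Proof:** Order the family and each of its sets. By Ramsey's theorem, we may assume that all pairs of sets have the same adjacency pattern. If this pattern contains an edge, then the first $s$ sets and the next $s$ sets contain a $K_{s,s}$. □

## 2. Odd holes: Parity and cleaning

In this section, $0\le\lambda_v\le1$ for all $v$, and $C$ is an odd hole whose length exceeds a large constant. Call a hole *short* if its length is less than $\lambda(C)-1$. Until Proposition 2.1, we assume that

$$\text{every short hole is even.}\tag{4}$$

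In particular, (4) applies to any hole that omits a part of $C$ of length more than 5 and has length at most 4 outside $C$.

An *arc* is a subpath of $C$. For subsets $A,B$ of $V(C)$, let $\delta(A,B)$ be the least length of an arc meeting both. Let $z\notin V(C)$ have a neighbor on $C$. If its neighbors on $C$ lie in an arc of length at most 100, then $z$ is *local*, and the minimal such arc is its *span*. A local vertex is even or odd according to its span. If $z$ is not local, it is *major*.

A *gap* of $z$ is an arc joining two consecutive neighbors of $z$. A gap with at least two edges forms a hole with $z$. This hole is short if $z$ is major or if the gap lies in the span of $z$. Call $z$ *regular* if it is major, or local and odd. By (4), every gap of a regular vertex is even or is a single edge. Since $C$ is odd, an odd number of edges of $C$ are complete to each regular vertex.

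For nonadjacent $z,z'\notin V(C)$, a *link* is an arc $\Gamma$ such that $z,\Gamma,z'$ is an induced path. A common neighbor on $C$ counts as an even link. Suppose that $z$ and $z'$ are regular, and cut $C$ at all of their neighbors. Each resulting arc is an even gap, an edge complete to $z$ or $z'$, or a link. Counting edges gives

$$\#\{\text{edges of }C\text{ complete to both }z,z'\}+\#\{\text{odd links}\}\equiv1\pmod 2.\tag{5}$$

The next lemma is an inclusion–exclusion argument familiar from work on the Roussel–Rubio lemma [21] and on cleaning [5].

**Lemma 2.1.** *Let $Y$ be a nonempty stable set of regular vertices, all links between which are even. Then some edge of $C$ is complete to all of $Y$.*

**Proof:** Let $e(S)$ count the edges of $C$ complete to all of $S$. We show by induction that $e(Y)$ is odd. Cut $C$ at all neighbors of $Y$. Every resulting arc is even or is an edge complete to a member of $Y$, so the number of such edges is odd. By inclusion–exclusion and induction, this number is congruent modulo 2 to $\sum_{\emptyset\ne S\subseteq Y}e(S)\equiv 2^{|Y|}-2+e(Y)$. □

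### 2.1. Major vertices

**Lemma 2.2.** *Among a sufficiently large constant number of major vertices, there are $s+1$ to which a common edge of $C$ is complete.*

**Proof:** A nonadjacent pair of major vertices has one of three types:

1. all links are even;
2. some odd link is anticomplete to some even link;
3. there is an odd link, and every odd link touches every even link.

By Lemma 1.1 and Ramsey's theorem, we may assume that the vertices are pairwise nonadjacent and that all pairs have the same type. For type 1, apply Lemma 2.1. We rule out the other two types.

*Type 2.* The two links form an odd hole with the pair, and this hole is not short. Hence, the links cover $C$ except for a set of length at most 3. All neighbors of the pair on $C$ therefore lie in two arcs of length at most 5. Since both vertices are major, each has a neighbor in both arcs, and both links have length more than 95.

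Fix one pair, and choose vertices $p,p'$ in the middle of its two links. For every vertex $z$ of our family, $p$ and $p'$ are at $\delta$-distance more than 30 from the neighbors of $z$, and $z$ has neighbors in both arcs between $p$ and $p'$. Record the parities of the arcs from $p$ and from $p'$ to the next neighbor of $z$ in clockwise order. Two vertices have the same record. The two links witnessing their type pass through $p$ and $p'$, respectively. Each has the parity of the gap containing it, so both are even. This is a contradiction.

*Type 3.* Let $z,z'$ be such a pair. No edge $uv$ of $C$ is complete to both. Otherwise an odd link would touch both $u$ and $v$ without containing them. It would then equal $C-\{u,v\}$, and $z$ would be local.

Hence, some even gap $I$ of $z$ contains an odd number of edges complete to $z'$. Let $a,b$ be the ends of $I$, and let $u,v$ be the first and last neighbors of $z'$ in $I$. The arc from $u$ to $v$ is odd. It is a single edge, since otherwise $z,a,\dots,u,z',v,\dots,b$ is a short odd hole. The arcs from $a$ to $u$ and from $v$ to $b$ are thus links of different parity.

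It follows that no link is anticomplete to $I$. Hence, one of $z,z'$ has no neighbor in the arc $C-N[I]$, and so has at most four neighbors on $C$. After discarding one vertex, this bound holds for our entire family. By the sunflower lemma and Lemma 1.1, we may assume that the neighborhoods on $C$ consist of a common core and of pairwise anticomplete petals. Discarding at most eight more vertices makes the petals anticomplete to the core.

Take a pair $z,z'$ from this family. The ends of an odd link lie in petals, so it touches no core vertex. Since core vertices are even links, the core is empty. The links now alternate in direction around $C$, so their number is even. There are at least four, because $z'$ has a neighbor outside $I$. Each link has at least two edges. Thus, nonconsecutive links are anticomplete and have the same parity. The number of odd links is then even, contrary to (5). □

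### 2.2. Jumps

Two local vertices are *apart* if their spans have $\delta$-distance more than 100. A *jump* is an induced path of length at most 2 in $G-V(C)$ whose ends are local and apart, and whose interior has no neighbor on $C$.

A jump forms a short hole with each of the two arcs between the spans of its ends. Both holes are even and $C$ is odd. Adding their numbers of edges shows that

$$\text{every jump has one even end and one odd end.}\tag{6}$$

**Lemma 2.3.** *Let $J_1,\dots,J_m$ be jumps of length at most 1 with distinct ends. Suppose that each has an end whose span is at $\delta$-distance more than 1000 from the spans of the ends of all earlier jumps. If $m$ is a sufficiently large constant, then some edge of $C$ is complete to $s+1$ of the odd ends.*

**Proof:** Let $x_i$ be the even end and $y_i$ the odd end of $J_i$. We pass to subsequences. By Lemma 1.1, ends of different jumps may be assumed nonadjacent. By Ramsey's theorem, whether $x_i$ and $y_j$ are apart, for $i\ne j$, depends only on whether $i<j$.

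In fact they are always apart. If this fails for $i<j$, then the span of $y_2$ is within 100 of that of $x_1$. The spans of $x_1,x_2$ are both within 100 of that of $y_3$, and hence within 300 of each other. This violates the hypothesis for $J_2$. The case $i>j$ is symmetric.

Cut $C$ at an edge at $\delta$-distance more than 100 from all spans, and number the resulting path consecutively. Write $z^-$ and $z^+$ for the first and last neighbors of an end $z$. After a further selection and possibly a reversal, the span of each $x_i$ precedes that of $y_i$, all $x_i^-$ have the same parity, and so do all $y_i^-$. Of the two holes formed by a jump, the *outer* one uses the cut edge and the *inner* one does not. The inner holes show that all jumps from some $x_i$ to a later $y_j$ have the same parity.

Consider any two of the jumps, and call them $J_1,J_2$. By (6),

$$\begin{aligned}&x_1,x_2\text{ apart}\ \Rightarrow\ J_1-y_1\text{ and }J_2-y_2\text{ are anticomplete},\\&y_1,y_2\text{ apart}\ \Rightarrow\ J_1-x_1\text{ and }J_2-x_2\text{ are anticomplete}.\end{aligned}\tag{7}$$

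Suppose that the spans occur in the order $x_1,y_1,x_2,y_2$. By (7), the jumps are anticomplete. Rerouting the arc from $x_i^-$ to $y_i^+$ through $J_i$ changes the parity of $C$. Doing this for both jumps gives a short odd hole. Hence, by symmetry, both $x$-spans precede both $y$-spans.

An *$x$-link* is a link of $x_1,x_2$ that avoids the cut edge, and a *$y$-link* is defined similarly. If $J_1$ and $J_2$ are anticomplete, they form a short hole with any $x$-link and any $y$-link. Thus,

$$J_1,J_2\text{ anticomplete}\ \Rightarrow\ \text{all $x$-links and $y$-links have the same parity}.\tag{8}$$

We claim that $y_1,y_2$ are not apart. Suppose that they are, so that the $y$-link is odd. If $x_1$ has a neighbor in $J_2$, there is a jump from $x_1$ to $y_2$ through $J_2-x_2$. By (7), it forms a short odd hole with $J_1$ and the $y$-link. The same applies to $x_2$. Hence, the jumps are anticomplete, and all $x$-links are odd by (8).

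In particular $x_1^-\ne x_2^-$, so we may assume $x_2^-\ge x_1^-+2$. The arc from $x_1^-$ to $x_2^-$ is even and cannot be a link, so $x_1^+\ge x_1^-+2$. There is therefore an $x$-link $\Gamma$ within the positions from $x_1^-+2$ onward. In the outer hole of $J_2$, replace the odd path $x_1^-,\dots,x_2^-,x_2$ by the even path $x_1^-,x_1,\Gamma,x_2$. This gives a short odd hole and proves the claim.

By the hypothesis of the lemma, $x_1,x_2$ are now apart, and the $x$-link is even. We show that all $y$-links are even. By (7), (8), and symmetry, we may assume that $y_2$ has a neighbor in the interior of $J_1$. Let $R$ be an induced $y_1$–$y_2$ path through that interior. All $y$-links have the parity of $R$. Suppose that it is odd.

Then $y_1,y_2$ have no common neighbor on $C$. Name them $y,z$ so that $y^-<z^-$. If $z^+<y^+$, the span of $y$ consists of even gaps, an even number of links, and an even number of edges complete to $y$ or $z$. This is impossible since $y$ is odd. Hence, $y^+<z^+$.

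Follow $J_2$ from $x_2$ to the first vertex $w$ adjacent to $y$ or $z$. By (7), this segment is anticomplete to the interior of $R$. There are three cases.

- If $w$ is adjacent to both, it forms a short odd hole with $R$.
- If $w$ is adjacent only to $z$, we have a jump from $x_2$ to $z$. In its inner hole, replace the odd path $y^-,\dots,z^-,z$ by the even path consisting of the edge $y^-y$ and $R$.
- If $w$ is adjacent only to $y$, we have a jump from $x_2$ to $y$. In its outer hole, replace the odd path $y,y^+,\dots,z^+$ by the even path consisting of $R$ and the edge $zz^+$.

Each case contradicts (4), so all $y$-links are even. A link of $y_1,y_2$ through the cut edge is also even, because its complementary arc is odd. Lemma 2.1 now applies to the odd ends. □

**Lemma 2.4.** *Let $P$ be an induced path of length at most 1 between $q,q'\in V(C)$, where $\delta(q,q')>10^5$. If $P$ has no major vertex, it contains a jump with an end whose span is within $\delta$-distance $2\cdot10^4$ of $q$.*

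**Proof:** Suppose not. Define the span of a vertex of $C$ to be the three-vertex arc centered at it. List, in order, the vertices of $P$ that are local or lie on $C$. Give each listed vertex a coordinate, namely the signed length along $C$ from $q$ to a vertex of its span.

Two consecutive listed vertices are either the ends of a jump or have spans within 100 of each other. Hence, the coordinate changes by at most 300 per step until its absolute value exceeds $10^4$. We may assume that it is then positive.

Let $P_1$ run between the listed vertices that come just after the last coordinate below 1000 and just before the first coordinate above 4000, where "last" refers to the part of the list before that first crossing. Define $P_2$ in the same way with 6000 and 9000. A vertex of $P$ lies between these two subpaths, so they are anticomplete.

Let $A_i$ be the minimal arc in this region containing the spans of the listed vertices of $P_i$. The arcs $A_1,A_2$ are anticomplete and have length at least 2000. The ends of $A_i$ lie outside $P_i$ and have neighbors in it. Replacing $A_i$ by an induced path with interior in $P_i$ gives a short hole, and so changes the parity of $C$. Making both replacements gives a short odd hole, a contradiction. □

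### 2.3. Cleaning

We now drop assumption (4).

**Proposition 2.1.** *There is a constant integer $f$ with the following property. Given $\lambda\in[0,1]^V$, an integer $k\ge2$, and an odd hole $C$ with $\lambda(C)\ge fk$, one can find in polynomial time either*

*(a) an odd hole of length less than $\lambda(C)-1$, or*

*(b) disjoint sets $T,H$ of at most $f$ vertices each, with $T$ stable, and an arc of $C$ inside $U=V\setminus(N[T]\cup H)$ that has $k$ vertices at pairwise $d_U$-distance more than 1.*

**Proof:** Assume (4) first. Choose distinct major vertices one at a time, for as long as possible, such that no edge of $C$ is complete both to the new vertex and to $s$ earlier ones. By Lemma 2.2, only boundedly many are chosen.

Likewise, choose jumps satisfying the hypotheses of Lemma 2.3 for as long as possible, such that no edge of $C$ is complete both to the new odd end and to $s$ earlier ones. Again only boundedly many are chosen.

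Let $H$ consist of the chosen major vertices and the ends of the chosen jumps. Let $F$ be the set of edges of $C$ complete to at least $s$ vertices of $H$. Since $G$ is $K_{s,s}$-free, $F$ is bounded. As $F$ misses an edge of $C$, a bounded stable set $T\subseteq V(C)$ meets every edge of $F$.

By maximality, $U$ contains no major vertex. Moreover, if a jump in $G[U]$ has length at most 1, then the span of each of its ends is within 1000 of the span of an end of a chosen jump.

For large $f$, some arc of $C$ avoids $N[T]$ and has $k$ vertices at $\delta$-distance more than $10^5$ from each other and from all those spans. By Lemma 2.4, their pairwise $d_U$-distances exceed 1. This is (b).

The greedy choices and the verification of (b) need only shortest path computations. If either greedy process exceeds its bound, or the verification fails, the proof of the corresponding lemma exhibits a short odd hole. That hole consists of boundedly many single vertices and subpaths of $C$ and of paths already found, so it can be constructed in polynomial time. This is (a). □

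## 3. Properties of balls and simultaneous cuts

We next construct a single random set that meets every path arising in Proposition 2.1(b). Parity plays no role in this section. Define

$$\epsilon=\frac1{2f},\quad K=s^2\epsilon^{-s},\quad m_0=(K+2)f,\quad b=10^{m_0+2},\quad h=\lceil\sqrt{\log_2n}\,\rceil,\quad g=2^h.$$

Let $R$ be the least multiple of $K$ exceeding $4g+2m_0$. Set

$$k_0=h(\lfloor\log_2n\rfloor+1)(m_0R+1),\qquad \eta=b^{-h-1}/10.$$

We assume that $G$ has at most $n$ vertices and that $0\le\lambda_v\le\eta$ for all $v$.

A *screen* is a pair $(T,H)$ of disjoint vertex sets such that $T$ is stable, $|T|\le f$, and the *rank* $m=(K+1)|T|+|H|$ is at most $m_0$. Its *domain* is $U=V\setminus(N[T]\cup H)$. A path is *spread* if it lies in the domain $U$ of some screen and has $k_0$ vertices at pairwise $d_U$-distance more than 1.

A *scale* is a pair $(\rho,\sigma)$, where $\rho\in\{b^{-2},\dots,b^{-h-1}\}$ and $\sigma\le n$ is a power of two. For a fixed scale, put $r_m=10^{m+2}\rho$.

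The following test decides whether an element $p\in T\cup H$ of a screen of rank $m$ matters at this scale. Let $U^p$ be the domain of the screen with $p$ removed. A *gate* for $q\in U$ is a vertex of $U^p\setminus U$ with a neighbor in $B_U(q,r_{m-1})$. A gate equals $p$ if $p\in H$, and is adjacent to $p$ if $p\in T$.

Scan the vertices $q\in U$ with $|B_U(q,\rho)|\ge\sigma$ in a fixed order. Select $q$, and assign an available gate $z_q$ to it, if

- $B_U(q,2r_{m-1})$ is disjoint from the corresponding balls of the vertices already selected, and
- $q$ has an available gate.

If $p\in H$, a gate is always available. If $p\in T$, it is available until it has been assigned $R/K$ times. The element $p$ *passes* as soon as $R$ vertices are selected. A screen is *reduced* if all of its elements pass. In a reduced screen, $H$ is disjoint from $N[T]$.

**Lemma 3.1.** *Let $U$ be the domain of a screen of rank $m$. Let $Q\subseteq U$ have more than $mR$ vertices, with pairwise disjoint balls $B_U(q,r_m)$ and with $|B_U(q,\rho)|\ge\sigma$ for $q\in Q$. Then there are $q\in Q$ and a reduced screen, of some rank $m'\le m$ and with domain $U'\supseteq U$, such that $B_{U'}(q,r)=B_U(q,r)$ for all $r\le r_{m'}$.*

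**Proof:** We use induction on $m$. There is nothing to prove if the screen is reduced, so suppose that $p$ fails. Remove $p$, and add to $H$ the gates that became unavailable. There are fewer than $K$ of these if $p\in T$, and none otherwise. Hence, the rank decreases. The new domain $U'$ satisfies $U\subseteq U'\subseteq U^p$.

Discard each $q\in Q$ for which $B_U(q,2r_{m-1})$ meets the corresponding ball of a selected vertex. That vertex lies in $B_U(q,r_m)$, so fewer than $R$ members of $Q$ are discarded.

Any remaining $q$ was rejected because it had no available gate. Thus, no vertex of $U'\setminus U$ has a neighbor in $B_U(q,r_{m-1})$, and the balls around $q$ of radius at most $r_{m-1}$ are unchanged. The induction hypothesis applies to the new screen and the remaining vertices. □

The next lemma is the key step. Although there are polynomially many screens, the reduced ones in which a vertex has a small ball give it only boundedly many different balls.

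**Lemma 3.2.** *There is a constant $M$ with the following property. Fix a scale and a vertex $v$. As $U$ ranges over the domains of reduced screens, of any rank $m$, that satisfy $v\in U$ and*

$$|B_U(v,r_m/4)|\le2g\sigma,\tag{9}$$

*the set $B_U(v,3\rho)$ takes at most $M$ values.*

**Proof:** Suppose that a sufficiently large number of such screens $(T_j,H_j)$, with domains $U_j$, give distinct balls $D_j=B_{U_j}(v,3\rho)$. We may assume that they have the same rank $m\ge1$. By the sunflower lemma, the pigeonhole principle, and Lemma 1.1, we may also assume that

$$T_j=T_0\cup T_j',\qquad H_j=H_0\cup H_j',$$

where the *petals* $T_j'\cup H_j'$ are pairwise anticomplete and disjoint from $T_0\cup H_0$. No petal meets $N[T_0]$, since each $T_j$ is stable and each screen is reduced. Hence, each petal lies in the domain of every other screen of the family.

If $D_i\subseteq U_j$ and $D_j\subseteq U_i$, then $D_i=D_j$. There is therefore an index $i$ such that $D_j\not\subseteq U_i$ for at least half of the other indices $j$. For each such $j$, the ball $D_j$ meets $H_i'$ or $N[T_i']$. Consequently, a single vertex $p$ of the $i$th petal satisfies

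$$d_{U_j}(v,p)\le3\rho+\eta\tag{10}$$

for more than $2s\epsilon^{-s}$ indices $j$.

Consider the $R$ vertices $q$ and gates $z_q$ selected in the test of $p$ in the $i$th screen. We claim that some $j$ satisfying (10) has $z_q\in U_j$ for at least $R/2$ of these vertices. This is clear if $p\in H_i'$, since then $z_q=p$.

Let $p\in T_i'$. Call a vertex *heavy* if it is adjacent to $z_q$ for more than $\epsilon R$ of the selected $q$. Draw $s$ selected vertices independently and uniformly. Their gates are distinct and all adjacent to a given heavy vertex with probability at least $\epsilon^s-\binom s2/K\ge\epsilon^s/2$. Any $s$ vertices have fewer than $s$ common neighbors, so there are at most $2s\epsilon^{-s}$ heavy vertices.

Choose $j$ satisfying (10) whose petal has no heavy vertex. The gates avoid $N[T_0]\cup H_0$ by definition. They avoid the $j$th petal because they are adjacent to $p$. Finally, $z_q$ has a neighbor in $T_j'$ for at most $f\epsilon R=R/2$ vertices $q$. This proves the claim.

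Let $t$ belong to the $j$th petal, so that $t\in U_i$. If $N[t]$ meets $B_{U_i}(q,r_{m-1})$, then $t\in B_{U_i}(q,2r_{m-1})$. This happens for at most one selected $q$. Hence, at least $R/2-m_0>2g$ selected vertices satisfy both $z_q\in U_j$ and $B_{U_i}(q,r_{m-1})\subseteq U_j$.

For each of them, a walk through $p$, $z_q$, and $q$ shows that all of $B_{U_i}(q,\rho)$ is within $d_{U_j}$-distance

$$3\rho+2\eta+r_{m-1}+\rho\le r_m/4$$

of $v$. These balls are disjoint and have at least $\sigma$ vertices each. This contradicts (9) for $U_j$. □

**Proposition 3.1.** *There is $\beta=2^{O(h)}$ such that one can sample, in expected polynomial time, a set $X$ that meets every spread path and satisfies $\Pr[v\in X]\le\beta\lambda_v$ for every vertex $v$.*

**Proof:** We carry out the following construction at each scale and take the union. Call $(c,D)$ *admissible* if $D=B_U(c,3\rho)$ for a reduced screen of some rank $m$ with $c\in U$ and $|B_U(c,r_m/2)|\le2g\sigma$.

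Mark each vertex independently with probability $\min\{1,\gamma(\log n)/\sigma\}$, for a large constant $\gamma$. There are polynomially many screens. With probability at least $1/2$, every ball $B_U(q,\rho)$ of size at least $\sigma$, in every screen, therefore contains a marked vertex. Repeat the marking until this holds. Choose $\theta$ uniformly from $[\rho,2\rho]$. For every admissible $(c,D)$ with $c$ marked, put into $X$ all $v\in D$ with

$$d_D(c,v)-\lambda_v\le\theta<d_D(c,v).\tag{11}$$

All admissible pairs can be listed in polynomial time.

Fix a vertex $v$, and let $(c,D)$ be admissible with $v\in D$. The corresponding screen satisfies (9) at $v$, and $c\in B_U(v,3\rho)$. By Lemma 3.2, there are at most $2g\sigma M$ possibilities for $c$, and at most $M$ for $D$ once $c$ is given. Condition (11) has probability at most $\lambda_v/\rho$. Conditioning on a successful marking at most doubles any probability. Hence, this scale puts $v$ into $X$ with probability at most $4\gamma gM^2(\log n)\lambda_v/\rho$. Summing over the scales gives the stated bound.

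Now let $P$ be spread, with domain $U$. Since $g^h\ge n$, each of its $k_0$ distinguished vertices $q$ has a scale at which

$$|B_U(q,\rho)|\ge\sigma,\qquad|B_U(q,b\rho)|\le2g\sigma.$$

More than $m_0R$ of them share a scale. Their balls of radius $r_{m_0}=b\rho<1/2$ are disjoint. Take $q$ and $U'$ from Lemma 3.1, and let $c$ be a marked vertex of $B_U(q,\rho)$. Then $D=B_U(c,3\rho)=B_{U'}(c,3\rho)$, and $(c,D)$ is admissible.

Follow $P$ from $q$ toward another distinguished vertex, and let $v$ be the first vertex with $d_U(c,v)>\theta$. Then $d_U(c,v)\le\theta+\lambda_v\le3\rho$. Shortest paths from $c$ to vertices of $D$ stay in $D$, so $v$ satisfies (11). Thus, $X$ meets $P$. □

## 4. The algorithm

Algorithm 1 removes odd holes in order of increasing length. In each phase, the holes to be removed are approximately shortest in the current graph, so Sections 2 and 3 apply. The algorithm never needs to list them.

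**Algorithm 1** Rounding a Fractional Transversal

**Require:** a $K_{s,s}$-free graph $G$ and a rational vector $\lambda\ge0$.

1. $\Lambda\leftarrow fk_0$, $\ \eta_0\leftarrow\min\{\eta/\Lambda,\,1/(2s+2)\}$.
2. $X\leftarrow\{v:\lambda_v>\eta_0\}$, $\ G_0\leftarrow G-X$, $\ \ell_0\leftarrow1$, $\ i\leftarrow0$.
3. **while** $\ell_i\le n$ **do**
4. &emsp;Sample $X_i$ by Proposition 3.1 in $G_i$, with lengths $\Lambda\lambda/\ell_i$.
5. &emsp;$X\leftarrow X\cup X_i$, $\ G_{i+1}\leftarrow G_i-X_i$, $\ \ell_{i+1}\leftarrow(1+1/\Lambda)\ell_i$, $\ i\leftarrow i+1$.
6. **end while**
7. Output $X$.

**Theorem 4.1.** *Let $G$ be $K_{s,s}$-free. There is $\kappa=2^{O(\sqrt{\log n})}$ such that Algorithm 1 runs in expected polynomial time and satisfies $\Pr[v\in X]\le\kappa\lambda_v$ for all $v$. If $G-X$ is not perfect, then an odd hole or odd antihole of $G$ with $\lambda$-sum less than one can be found in polynomial time. In particular, $G-X$ is always perfect when $\lambda$ is a fractional transversal.*

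**Proof:** There are $O(\Lambda\log n)$ phases, and the lengths on line 4 are at most $\eta$. By Proposition 3.1, the loop deletes $v$ with probability at most

$$\sum_i\beta\Lambda\lambda_v/\ell_i\le\beta\Lambda(\Lambda+1)\lambda_v.$$

Taking $\kappa=\beta\Lambda(\Lambda+1)+1/\eta_0$ also accounts for line 2.

Suppose that $G-X$ is not perfect. By the Strong Perfect Graph Theorem, it has an odd hole or an odd antihole. An antihole with at least $2s+2$ vertices contains $K_{s,s}$. Thus, an odd antihole of $G-X$ can be found by enumeration, and its $\lambda$-sum is at most $(2s+1)\eta_0<1$.

Otherwise, find an odd hole $C$ of $G-X$. This takes polynomial time by [7]. For the final index $j$, we have

$$C\text{ is an odd hole of }G_j,\qquad\lambda(C)<\ell_j.\tag{12}$$

If $\lambda(C)<1$, we are done. If not, let $i<j$ satisfy $\ell_i\le\lambda(C)<\ell_{i+1}$. With the lengths of phase $i$, the length of $C$ lies in $[\Lambda,\Lambda+1)$.

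Apply Proposition 2.1 in $G_i$ with these lengths and $k=k_0$. Outcome (b) would be a spread path disjoint from $X_i$, which is impossible. We therefore obtain an odd hole of $G_i$ whose original length is less than $\ell_i$. This restores (12) with a smaller index. Repeating the argument ends with an odd hole of length less than one. □

The quantitative form of the Strong Perfect Graph Theorem follows.

**Corollary 4.1.** *Let $G$ be $K_{s,s}$-free, and suppose that every odd hole and odd antihole has at least $L\ge\kappa$ vertices. Then*

$$(1-\kappa/L)\,QSTAB(G)\subseteq STAB(G).$$

*For rational weights $w\ge0$, a stable set of expected weight at least $(1-\kappa/L)\max\{w^Tx:x\in TH(G)\}$ can be found in expected polynomial time.*

**Proof:** Run Algorithm 1 with $\lambda_v=1/\lceil L\rceil$. Let $x\in QSTAB(G)$, and set its coordinates in $X$ to zero. The result lies in $STAB(G)$ because $G-X$ is perfect, and so does its expectation. This expectation dominates $(1-\kappa/L)x$. Since $STAB(G)$ is closed under decreasing coordinates toward zero, the inclusion follows.

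By the same argument and (1), a maximum weight stable set of $G-X$ has the required expected weight. It can be computed from the theta function of $G-X$ [14]. □

The next theorem requires neither a given transversal nor a bound on the lengths of the holes.

**Theorem 4.2.** *Given a $K_{s,s}$-free graph $G$, one can find in expected polynomial time a set $X$ and a stable set $S$ such that $G-X$ is perfect,*

$$|X|\le6\kappa\,\tau^*(G),\qquad\text{and}\qquad|S|\le\alpha(G)\le\vartheta(G)\le\bar\chi(G)\le|S|+|X|.$$

**Proof:** If $G$ is perfect, which can be tested in polynomial time [5], take $X=\emptyset$. Otherwise $\tau^*(G)\ge1$. For $t=1,2,\dots$, run the ellipsoid method [14] on the set of fractional transversals $\lambda\in[0,2]^V$ with total weight at most $t+1$. Abandon the run once the volume of the ellipsoid is less than $n^{-n}$.

At a query point that satisfies the box and weight constraints, repeat Algorithm 1 until $|X|\le2\kappa(t+1)$. By Markov's inequality, the expected number of trials is at most two. If $G-X$ is perfect, stop. Otherwise, Theorem 4.1 supplies a violated inequality.

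For $t=\lceil\tau^*(G)\rceil$, the feasible set contains a cube of side $1/n$, so the run cannot be abandoned. The procedure therefore stops with

$$|X|\le2\kappa(\tau^*(G)+2)\le6\kappa\,\tau^*(G).$$

Finally, extract a maximum stable set $S$ of the perfect graph $G-X$ by the algorithm of [22]. That graph is covered by $|S|$ cliques, and $X$ is covered by $|X|$ singletons. The remaining inequalities follow from (1). □

The incidence vector of any set whose deletion makes $G$ perfect is a fractional transversal. Hence, $|X|$ is within a factor $6\kappa$ of the least size of such a set.

## 5. Lower bounds

We first show that $\kappa$ must grow with $n$.

**Example 1.** The nonbipartite Ramanujan graphs of a sufficiently large fixed degree have girth $L=\Omega(\log n)$ and $\alpha(G)\le n/4$ [19]. For large $n$, they are $K_{2,2}$-free and have no odd antihole. The vector with all entries $1/2$ lies in $QSTAB(G)$. Hence, (3) forces $\kappa\ge L/2=\Omega(\log n)$.

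The next example shows that Theorem 4.1 fails for unrestricted graphs. Joining the gadgets to one another follows the hardness reduction of Heggernes et al. [15].

**Example 2.** Let $p\ge3$, and start with a stable set $A=\mathbb Z_p\times\{1,2\}$. For each $j\in\mathbb Z_p$, partition $A$ into the layers

$$A_i^j=\{(i,1),(i+j,2)\},\qquad i=0,\dots,p-1.$$

For $i<p-1$, join each vertex of $A_i^j$ to each vertex of $A_{i+1}^j$ by a path with one new vertex. Join $A_{p-1}^j$ to $A_0^j$ in the same way by paths with two new vertices. Let $W_j$ be the set of these new vertices. Add all edges between $W_j$ and $W_{j'}$ for $j\ne j'$. The graph has $n=4p^2+6p$ vertices.

Suppose that a hole with at least five vertices meets two of the sets $W_j$. Then its vertices outside $A$ form a subpath with at most three vertices. The rest of the hole contains an edge inside $A$, which is impossible. Every odd hole thus lies in some $A\cup W_j$. It meets every layer $A_i^j$, since deleting a layer makes that subgraph bipartite.

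A hole of the complement has at most two vertices in $A$, and these are consecutive. Its remaining vertices lie in a single $W_j$. As $G[W_j]$ has maximum degree one, there are at most three of them. Hence, no antihole has more than five vertices, and every odd antihole is also an odd hole. Weight $1/p$ on each vertex of $A$ is therefore a fractional transversal, and $\tau^*(G)\le2$.

On the other hand, a set $X$ meets at most $|X|$ of the sets $W_j$. It contains a whole layer for at most $|X|^2/4$ values of $j$. If $|X|\le\sqrt p$, some $j$ escapes both events. One surviving vertex from each of its layers, with the connecting paths, forms a hole on $2p+1$ vertices. Making $G$ perfect thus requires $\Omega(n^{1/4})$ deletions.

## 6. Concluding remarks

We have shown that, in graphs with a forbidden biclique, the exactness of the theta function degrades gradually. The additive error is at most $n^{o(1)}$ times the fractional transversal number of the odd holes and antiholes. The relative error is at most $n^{o(1)}$ divided by the size of the smallest one. Stable sets meeting these bounds, the latter in expectation, can be extracted in expected polynomial time.

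We have not proved Corollary 4.1 for all graphs. Example 2 does not refute it, because the transversal there is not uniform. The dense case is of particular interest, since it is there that the theta function can replace exponentially many clique inequalities. For fixed $s$, cliques have fewer than $2s$ vertices, and linear programming could also perform the final extraction.

The true order of $\kappa$ lies between $\log n$ and $2^{O(\sqrt{\log n})}$. Our constants, including the degree of the running time, come from Ramsey's theorem and are very large. The algorithm is therefore of theoretical interest only.

## References

1. A. Agrawal, D. Lokshtanov, P. Misra, S. Saurabh, and M. Zehavi, "Polylogarithmic approximation algorithms for weighted-$\mathcal F$-deletion problems," ACM Transactions on Algorithms, vol. 16, no. 4, 2020.
2. A.A. Ahmadi, P.K. Kothari, and Y. Tang, "A polynomial-time algorithm for coloring perfect graphs based on walk counting," arXiv:2607.09309, 2026.
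3. F. Alizadeh, "A sublinear-time randomized parallel algorithm for the maximum clique problem in perfect graphs," ACM-SIAM Symposium on Discrete Algorithms, vol. 2, pp. 188–194, 1991.
4. N. Alon and N. Kahale, "Approximating the independence number via the theta-function," Mathematical Programming, vol. 80, pp. 253–264, 1998.
5. M. Chudnovsky, G. Cornuéjols, X. Liu, P. Seymour, and K. Vušković, "Recognizing Berge graphs," Combinatorica, vol. 25, pp. 143–186, 2005.
6. M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas, "The strong perfect graph theorem," Annals of Mathematics, vol. 164, pp. 51–229, 2006.
7. M. Chudnovsky, A. Scott, P. Seymour, and S. Spirkl, "Detecting an odd hole," Journal of the ACM, vol. 67, no. 1, 2020.
8. C. Deng and X. Zhu, "Optimal binding function for (cap, even hole)-free graphs with no short odd holes," arXiv:2607.27850, 2026.
9. P. Erdős and R. Rado, "Intersection theorems for systems of sets," Journal of the London Mathematical Society, vol. 35, pp. 85–90, 1960.
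10. U. Feige, "Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function," Combinatorica, vol. 17, pp. 79–90, 1997.
11. N. Garg, V.V. Vazirani, and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications," SIAM Journal on Computing, vol. 25, pp. 235–251, 1996.
12. S. Gerke and C. McDiarmid, "Graph imperfection I," Journal of Combinatorial Theory, Series B, vol. 83, pp. 58–78, 2001.
13. R. Gong, D. Cifuentes, and A. Toriello, "Rounding the Lovász theta function with a value function approximation," arXiv:2504.07204, 2025.
14. M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
15. P. Heggernes, P. van 't Hof, B.M.P. Jansen, S. Kratsch, and Y. Villanger, "Parameterized complexity of vertex deletion into perfect graph classes," Theoretical Computer Science, vol. 511, pp. 172–180, 2013.
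16. C. Henderson, H. Koerts, T. LaGrange, S. Spirkl, A. Totschnig, M. Vicenzo, and R. Whitman, "Almost perfect graph classes," arXiv:2609.01906, 2026.
17. E.J. Kim and O. Kwon, "Erdős–Pósa property of chordless cycles and its applications," Journal of Combinatorial Theory, Series B, vol. 145, pp. 65–112, 2020.
18. L. Lovász, "On the Shannon capacity of a graph," IEEE Transactions on Information Theory, vol. 25, pp. 1–7, 1979.
19. A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," Combinatorica, vol. 8, pp. 261–277, 1988.
20. B. Reed, "Mangoes and blueberries," Combinatorica, vol. 19, pp. 267–296, 1999.
21. F. Roussel and P. Rubio, "About skew partitions in minimal imperfect graphs," Journal of Combinatorial Theory, Series B, vol. 83, pp. 171–190, 2001.
22. E.A. Yıldırım and X. Fan-Orzechowski, "On extracting maximum stable sets in perfect graphs using Lovász's theta function," Computational Optimization and Applications, vol. 33, pp. 229–247, 2006.
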